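# Thompson Sampling in a Price Duopoly Reaches Competition at a Logarithmic Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pricing algorithms commonly fit a demand curve to a seller's own prices and sales, ignore the competitor, and experiment less as data accumulate. When two such sellers compete, a continuum of price pairs above the Nash equilibrium is consistent with their data. Which pair is reached under vanishing exploration, and how fast, has been an open question.

We study this question for Thompson sampling and for least squares with square-root dithering. First, prices almost surely do not converge to any point strictly between the best-response lines and the Pareto frontier. Second, we determine the entire trajectory when one seller adopts the algorithm after $n$ periods at a fixed price above the Nash level. With probability tending to one as $n$ grows, prices stay above the equilibrium forever and approach it through alternating unilateral cuts. Under Thompson sampling, the cuts occur near the times $n, n^{4/3}, n^{11/6}, n^{5/2},\dots$, whose exponents grow by the asymptotic factor $(1+\sqrt3)/2$. The distance to equilibrium has exact order $(\log t/\log n)^{-\kappa}$ for an explicit $\kappa$. Algorithms with square-root regret against a fixed rival thus have nearly linear regret against each other.

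## 1. Introduction

Learning demand while selling is a basic problem of operations research, and for a monopolist it is well understood. A myopic seller may stop learning, whereas cumulative price variation of order $\sqrt T$ gives regret of order $\sqrt T$, up to logarithms (Keskin and Zeevi 2014; see also den Boer and Zwart 2014). The variation can follow a schedule. It can also come from Thompson sampling (TS), which prices optimally for a random draw from the posterior (Thompson 1933).

The same algorithms are used in competitive markets, where they raise concerns about tacit collusion (Calvano et al. 2020). A seller who omits the rival's price attributes its effect to her own price, and many supracompetitive price pairs then become self-confirming (Kirman 1975, Cooper et al. 2015). Wu and Zeevi (2026) prove that average prices converge when price variation grows sublinearly, and they leave open which limit is reached. Their simulations with square-root exploration range from nearly competitive to nearly collusive outcomes.

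We approach this problem with an idea that Faradonbeh, Shirani, and Bayati (2022) developed for controlling diffusion processes. They locate the posterior relative to an *optimality manifold*, the set of parameters that share an optimal action. They also identify a Schur complement of the posterior precision with the dispersion of past actions. Sampling perturbs the action with a variance inversely proportional to that dispersion, which therefore grows like $\sqrt t$. In a duopoly this mechanism acquires an interaction term: a seller who is lowering her average price holds her rival's estimate against an optimality manifold. The rival escapes only when his own sampling noise becomes the stronger force.

Subsection 1.1 gives an example, and Subsection 1.2 summarizes the results. Section 2 reviews earlier work, and Section 3 sets up the model. Section 4 excludes collusive limits, Section 5 finds the convergence rate and the regret, and Section 6 concludes. The lemmas are proved in the appendices.

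### 1.1. An Illustrative Example: Two Retailers

Suppose mean demand is $6-p_i+0.8p_j$ and prices lie in $[4,9]$. The Nash price is $5$. Seller 1 uses TS from the start. Seller 2 charges $8$ until period $n$ and then gives his sales records to the same algorithm. For large $n$, Theorem 2 yields the following path.

| Approximate periods | Seller 1 | Seller 2 |
|---|---|---|
| just before $n$ | 6.200 | 8.000 |
| $n$ to $n^{4/3}$ | 6.200 | 5.480 |
| $n^{4/3}$ to $n^{11/6}$ | 5.192 | 5.480 |
| $n^{11/6}$ to $n^{5/2}$ | 5.192 | 5.077 |
| $n^{5/2}$ to $n^{41/12}$ | 5.031 | 5.077 |

Both sellers update and randomize in every period, and neither observes the other. Yet they carry out alternating best responses, with a number of steps proportional to $\log\log t$.

### 1.2. Main Results and Contributions

Theorem 1 holds for any adoption times. It shows that the two-dimensional region of collusive self-confirming prices carries no probability as a set of limits. Theorem 2, our main result, identifies the limit, the times of all price cuts, and the exact order of the regret under staggered adoption. Corollary 1 shows that the slow convergence also has positive probability when two TS sellers start together. Their total expected regret is therefore not $O(T^{1-\varepsilon})$ for any $\varepsilon>0$.

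The analysis has three ingredients.

1. We derive exact equations for the displacement of each estimate from an optimality manifold (Lemma 7).
2. We show that convergence to a collusive price requires approaching a saddle of a planar system, which demand noise prevents (Lemmas 1 and 2).
3. We show that a price cut recreates the conditions for a cut by the other seller, and we compute the waiting time (Lemma 4).

We do not prove that prices converge from every start. Section 6 lists the cases that remain.

## 2. Relevant Literature

The model goes back to Kirman (1975). Cooper et al. (2015) construct initial histories from which noiseless myopic sellers stay at prices below, at, or above the equilibrium. Baek, Farias, and Wu (2026) study myopic pricing after an initial experiment and obtain supracompetitive prices in a fluid limit. They show that common-sign deviations from average prices persist, and Step 4 of our Lemma 4 is a stochastic relative of that fact. In these results exploration does not continue.

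The closest work is Wu and Zeevi (2026). Besides convergence of averages to an unidentified limit, they show that persistent exploration leads to the equilibrium and that a seller with dominant price variation has sublinear regret. Light and Wang (2026) relate limiting prices to correlation between the sellers' experiments. Xiong, Chen, and Gao (2024) give conditions under which TS converges to equilibrium in matrix games. Kaji, Kandori, and Yamamoto (2026) prove incomplete learning for a single agent whose action is a smooth deterministic function of the posterior. To our knowledge, neither the alternating cuts nor a logarithmic rate appears in this literature.

From Faradonbeh et al. (2022) we take the viewpoint described above, but none of their theorems. Section 4 adapts the ODE method (Benaïm 1999), a doubling argument (Poláčik et al. 2007), and the principle that noise avoids saddles (Pemantle 1990).

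## 3. Problem Statement

### 3.1. Preliminaries and Notations

We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. The letters $c,C$ without subscripts denote positive constants. The symbols $\tilde O$ and $\tilde\Theta$ hide fixed powers of $\log t$. We use $\vee$ for maximum, $\Delta X_t=X_{t+1}-X_t$ for increments, and $\mathbb E_t$ for expectation given the first $t$ periods. The rival of seller $i\in\{1,2\}$ is $j$. Time subscripts are dropped when clear, and all estimates are for large times.

### 3.2. Price Competition with Unknown Demand

Seller $i$ posts $p_{i,t}\in I_i=[l_i,h_i]\subset(0,\infty)$ and observes
$$d_{i,t}=a_i-b_ip_{i,t}+c_ip_{j,t}+\epsilon_{i,t},$$
where $a_i,b_i,c_i>0$ and the $\epsilon_{i,t}\sim N(0,\sigma_i^2)$ are independent, with $\sigma_i>0$. Mean demand is positive on the price box $I_1\times I_2$. The best response is $\mathrm{BR}_i(x)=(a_i+c_ix)/(2b_i)$. We assume that
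$$\gamma=\sqrt{c_1c_2/(4b_1b_2)}<1$$
and that the Nash equilibrium $p^*$ is interior. The total revenue lost against the best responses is
$$\mathrm{Regret}(T)=\sum_{t\le T}\sum_i b_i\big(p_{i,t}-\mathrm{BR}_i(p_{j,t})\big)^2\asymp\sum_{t\le T}|p_t-p^*|^2 .$$

Seller $i$ posts deterministic prices through period $n_i\ge2$, the first two being distinct. After $t$ periods, let $m_i,\bar d_i,\bar\epsilon_i$ be the averages of her prices, sales, and shocks, and let $V_i=\sum_{s\le t}(p_{i,s}-m_i)^2$. Her least-squares demand line is $p\mapsto\bar d_i-\beta_i(p-m_i)$. For $t\ge n_i$ she chooses $p_{i,t+1}$ by one of two algorithms.

> **Algorithm 1: Thompson Sampling.** Independently draw $\tilde d\sim N(\bar d_i,\sigma_i^2/t)$ and $\tilde\beta\sim N(\beta_i,\sigma_i^2/V_i)$. Post the maximizer of $p\,(\tilde d-\tilde\beta(p-m_i))$ on $I_i$.

> **Algorithm 2: Square-Root Dithering.** Maximize $p\,(\bar d_i-\beta_i(p-m_i))$ on $I_i$, add $(t-n_i+1)^{-1/4}\zeta_{i,t+1}$, and clip to $I_i$. The $\zeta_{i,t}$ are i.i.d. over time, bounded, symmetric, and nondegenerate.

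Algorithm 1 samples the exact posterior of the seller's own model under a flat prior. Both sellers use the same algorithm and randomize independently. To treat the two cases together, put $W_i=V_i$ for Algorithm 1 and $W_i=\sqrt{t-n_i+1}$ for Algorithm 2.

### 3.3. Optimality Manifolds

The demand lines $\alpha-\beta p$ for which the average price $m_i$ is optimal form the ray $\alpha=2\beta m_i$. The displacement of the fitted line from this manifold is
$$G_i=\beta_im_i-\bar d_i .$$
The dispersion $V_i$ is the Schur complement in the Gram matrix of $(1,p_{i,s})$. Our main variable is their product $Z_i=V_iG_i$.

When $\beta_i>0$, the unconstrained greedy price is $g_i=m_i-y_i$, where $y_i=G_i/(2\beta_i)$ is the intended *discount* from the average price. Put
$$R_i=b_im_i-\bar d_i,\quad w_i=b_i-\beta_i,\quad V_{12}=\sum_{s\le t}(p_{1,s}-m_1)(p_{2,s}-m_2),\quad M_i=\sum_{s\le t}(p_{i,s}-m_i)\epsilon_{i,s}.$$
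Substitution gives
$$G_i=R_i-m_iw_i,\qquad R_i=2b_i\big(m_i-\mathrm{BR}_i(m_j)\big)-\bar\epsilon_i,\qquad V_iw_i=c_iV_{12}+M_i. \tag{1}$$
So $R_i$ measures how far the average price exceeds the best response, and $w_i$ is the error in the slope. If $|w_i|\le b_i/2$, then
$$g_i=\mathrm{BR}_i(m_j)+O(|w_i|+|\bar\epsilon_i|). \tag{2}$$
We also write
$$x_i=p_{i,t+1}-m_{i,t},\qquad \xi_i=x_i+y_i,\qquad q_i=\mathbb E_tx_i^2,\qquad \psi_i=W_i^{-1/2}+V_i/t .$$
Under both algorithms, $\psi_i\ge t^{-1/3}$.

**Definition 1.** Fix a compact rectangle $\mathcal K=\mathcal K_1\times\mathcal K_2$ in the interior of the price box. The state is *regular* if $m,g\in\mathcal K$ and, for both sellers,
$$0<\beta_i\le 2b_i+2(a_i+c_ih_j)/l_i,\qquad V_i\ge t^{0.4},\qquad W_i\ge t^{0.2},\qquad|\bar\epsilon_i|\le t^{-0.4}.$$

In a regular state, $\beta_i\asymp1$ and $q_i\asymp y_i^2+1/W_i$ (Lemma 5). Lemma 7 shows that
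$$\mathbb E_t\Delta Z_i=R_iq_i-c_im_iy_iy_j+\frac{V_i}{t}\big(c_iy_j-(b_i+\beta_i)y_i\big)+O\big(t^{-0.4}(|y_1|+|y_2|+\psi_i)\big). \tag{3}$$
The first term is the seller's own learning, which moves her toward the best response. The second pulls $Z_i$ back to zero whenever the rival is discounting.

## 4. Instability of Collusive Prices

For a price pair $p$, define $\chi_i(p)=2b_i(p_i-\mathrm{BR}_i(p_j))/(c_ip_i)$, and let
$$\mathcal C=\{p\text{ in the interior of }I_1\times I_2:\ \chi_1>0,\ \chi_2>0,\ \chi_1\chi_2<1\}.$$
This region is bounded by the best-response lines $\chi_i=0$ and the Pareto frontier $\chi_1\chi_2=1$. Its points exceed $p^*$ in both coordinates. By (1), such a point is self-confirming when $V_{12}/V_i=\chi_i$ for both sellers.

**Theorem 1 (Exclusion of Collusive Limits).** *Under either algorithm, for any adoption times and any prices before adoption,*
$$\mathbb P\big(p_t\text{ converges to a point of }\mathcal C\big)=0 .$$

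Independent exploration increases $V_1$ and $V_2$ but contributes little to $V_{12}$. To keep the ratios $V_{12}/V_i$ fixed, the two discounts must supply exactly the missing covariance. The proof shows that this balance is unstable.

### 4.1. Proof of Theorem 1

Consider a path on which $p_t\to p\in\mathcal C$ and the bounds of Lemma 6 hold eventually. Constants may depend on the path, and $\mathcal K$ is a neighborhood of $p$.

We have $m_t\to p$ and $V_i=o(t)$, and (14) gives $V_i\gtrsim\sqrt t$. The sampling errors and dithers therefore vanish, so the first-order condition at interior prices forces $G_i\to0$. Hence the state is eventually regular and $y_t\to0$. By (1), $V_{12}/V_i\to\chi_i$. Thus $V_1/V_2\to\chi_2/\chi_1$ and $\psi_1\asymp\psi_2$.

*Rescaling.* Take times $t_k\to\infty$ and scales $r_k\gtrsim\psi_{1,t_k}$, and put
$$v^k(s)=r_k^{-1}\,y_{t_k+\lfloor sV_{1,t_k}/r_k\rfloor}.$$
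Suppose that on bounded $s$-intervals $v^k$ is bounded, while $t$ and $V_1$ vary by factors $1+o(1)$. Then $Z_i/(r_kV_{1,t_k})$ is asymptotically a fixed positive multiple of $v_i^k$. By (3), its drift per unit of $s$ is bounded. By Lemmas 6 and 7, its martingale part is $\tilde O((r_kV_{1,t_k})^{-1/2})\to0$. A subsequence of $v^k$ therefore converges locally uniformly to a solution of the differential equation given by the leading terms of (3).

*The limiting system.* Lemma 1 shows that $V_i\asymp\sqrt t$ and that $v_t=\sqrt{W_{1,t}}\,y_t$ is bounded. Rescale with $r_k=W_{1,t_k}^{-1/2}$. By (3) and Lemma 5, every limit is a bounded solution on $\mathbb R$ of
$$\dot v_i=\alpha_if_i(v),\qquad f_i(v)=\chi_i(v_i^2+\nu_i)-v_1v_2, \tag{4}$$
where the constants $\alpha_i,\nu_i>0$ do not depend on the subsequence.

At a zero of $f$, the product $P=v_1v_2$ exceeds both $\chi_i\nu_i$ and solves $(1-\chi_1\nu_1/P)(1-\chi_2\nu_2/P)=\chi_1\chi_2$. There is exactly one such $P$. So the zeros are $\pm v^*$, where $v^*$ has positive coordinates.

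Whenever $v_1v_2\le0$, both coordinates increase at a rate bounded below. A bounded solution on $\mathbb R$ thus either stays in one of the two open quadrants with $v_1v_2>0$, or passes from the negative quadrant to the positive one. A bounded half-orbit that stays in one quadrant keeps away from the axes, since $f_i\ge c$ near $v_i=0$. The function
$$\Psi=\sum_i\chi_i\big(v_i^2/2+\nu_i\log|v_i|\big)-v_1v_2$$
has $\dot\Psi=\sum_i\alpha_if_i^2/v_i$. It is therefore strictly monotone along nonconstant orbits in each quadrant, and every such half-orbit tends to the equilibrium there. It follows that a nonconstant bounded solution runs from $-v^*$ to $v^*$.

The sequence $v_t$ cannot accumulate at both $v^*$ and $-v^*$. If it did, we could rescale at the first times when $v_{1,t}\le0$ after visits near $v^*$. The limit would have $v_1(0)=0$ and $v_1\ge0$ just before time $0$, contradicting $\dot v_1(0)>0$. Every accumulation point lies on a bounded solution consisting of accumulation points. Hence $v_t$ converges to $v^*$ or to $-v^*$.

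At either point,
$$\det Df=4\chi_1\chi_2v_1v_2-2\chi_1v_1^2-2\chi_2v_2^2\le4\big(\chi_1\chi_2-\sqrt{\chi_1\chi_2}\big)v_1v_2<0 .$$
Both points are saddles, and Lemma 2 shows that convergence to them has probability zero. ∎

## 5. Convergence Rate and Regret Analysis

We now follow the market for all time. Fix $\mu\in(p_2^*,h_2)$ with $\mathrm{BR}_1(\mu)<h_1$. Under *staggered adoption*, $n_1=2$, $n_2=n$, and seller 2 charges $\mu$ in periods $3,\dots,n$.

Let $\pi_0=(\mathrm{BR}_1(\mu),\mu)$. Obtain $\pi_k$ from $\pi_{k-1}$ by letting seller 2 best respond when $k$ is odd, and seller 1 when $k$ is even. Both coordinates of $\pi_k-p^*$ are positive and of order $\gamma^k$. Set $\tau_1=1$, $\tau_2=4/3$, and
$$\text{Algorithm 1:}\ \ \tau_{k+1}=\tau_k+\tfrac12\tau_{k-1},\ \ \phi=\tfrac{1+\sqrt3}{2};\qquad\text{Algorithm 2:}\ \ \tau_{k+1}=\tfrac43\tau_k,\ \ \phi=\tfrac43 .$$
In both cases $\tau_k\asymp\phi^k$. Define $\kappa=\log(1/\gamma)/\log\phi$.

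**Theorem 2 (Price Path and Regret Rates).** *Under staggered adoption, the following holds with probability tending to one as $n\to\infty$. There are times $S_1<S_2<\cdots$ such that, for every $k\ge1$,*
$$\log S_k=\big(1+O((\log n)^{-1/2})\big)\,\tau_k\log n,\qquad|p_t-\pi_k|\lesssim n^{-0.05}\gamma^k\quad\text{for }2S_k\le t\le S_{k+1}.$$
*Moreover, for both sellers, all $t\ge2n$, and all $T\ge4n$,*
$$p_{i,t}-p_i^*\asymp\Big(\frac{\log t}{\log n}\Big)^{-\kappa},\qquad\mathrm{Regret}(T)\asymp T\Big(\frac{\log T}{\log n}\Big)^{-2\kappa}.$$
*The constants do not depend on $n,k,t,T$.*

The recursion can be read from (3). After seller $A$ cuts at time $S$, her average price lags behind her new price, so her discount is about $S/t$. This holds the rival $B$ in place until $S/t$ falls to the size $W_B^{-1/2}$ of his exploration. The next cut thus comes near $S\sqrt{W_B}$. Under TS, $W_B$ is the dispersion created by his previous cut, which gives $S_{k+1}\approx S_k\sqrt{S_{k-1}}$.

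Against a fixed rival, both algorithms have regret $\tilde O(\sqrt T)$ almost surely, as the proof of Lemma 3 shows. Their much larger regret against each other does not hurt the sellers. Near $p^*$, seller $i$ earns $c_ip_i^*(p_j-p_j^*)+O(|p-p^*|^2)$ more per period than in equilibrium. For fixed $n$, each therefore accumulates excess revenue of order $T(\log T)^{-\kappa}$.

**Remark 1.** If $b_i>c_i$ for both sellers, then $\kappa>2$. Since $\sqrt t\lesssim V_i=O(t(\log t)^{-2\kappa})$, these paths satisfy the variance conditions of Theorem 3 in Wu and Zeevi (2026). The limit left unspecified there is $p^*$ on these paths. The identity of the seller with dominant price variation changes infinitely often.

**Corollary 1 (Simultaneous Adoption).** *If both sellers use Algorithm 1 and $n_1=n_2=2$, then with positive probability $p_{i,t}-p_i^*\asymp(\log t)^{-\kappa}$ for all large $t$. Consequently, $\mathbb E\,\mathrm{Regret}(T)\gtrsim T(\log T)^{-2\kappa}$.*

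### 5.1. Proof of Theorem 2

Let $\mathcal R$ be the rectangle with corners $p^*$ and $\pi_0$. Choose $\delta_0>0$ so that the $2\delta_0$-neighborhood $\mathcal K$ of $\mathcal R$, in the maximum norm, is interior to the price box. Choose $C_0$ with $1.3^{-C_0}<\gamma$. The following definition describes the market at the start of a cut.

**Definition 2.** Let $\{A,B\}=\{1,2\}$ and $\lambda=\exp\sqrt{\log S}$. A time $S>n_A\vee2n_B$ is a *checkpoint for $A$*, with *gap* $\rho=R_{A,S}$, if the state at $S$ is regular and:

- **(K0)** $\rho>(\log S)^{-C_0}$, and $m$ is within $\delta_0$ of $\mathcal R$.
- **(K1)** $S^{0.44}<V_A<S^{0.58}$ and $S^{-1/5}\vee\lambda W_A^{-1/2}\le G_A<\rho+S^{-0.05}$.
- **(K2)** $S^{0.44}<V_B<S^{0.76}$, $|G_B|<\lambda\psi_B$, and $|R_B|<S^{-0.05}$.

Let $\rho_k^0$ be the value of $2b_A(p_A-\mathrm{BR}_A(p_B))$ at $p=\pi_{k-1}$, where $A$ is the seller who moves at step $k$. Then $\rho^0_{k+1}=\rho_k^0\,c_B/(2b_A)$, so $\rho_k^0\asymp\gamma^k$.

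By Lemmas 3 and 6, with probability tending to one the concentration event $\mathcal G_n$ holds and $S_1=n+\lceil n^{0.45}\rceil$ is a checkpoint for seller 2, with gap $\rho_1=\rho_1^0+O(n^{-0.05})$. The rest of the proof is deterministic on this event.

Suppose that $S_1,\dots,S_k$ are alternating checkpoints with $S_l\ge n^{1.3^{l-1}}$. Lemma 4 gives a time $S_{k+1}\ge S_k^{1.3}$ that meets every requirement of a checkpoint for the other seller, except possibly (K0). It also gives
$$\Big|\frac{\rho_{k+1}}{\rho^0_{k+1}}-1\Big|\lesssim\sum_{l\le k}\gamma^{-l}S_l^{-0.05}\lesssim n^{-0.05}.$$
The affine map from $m$ to $R+\bar\epsilon$ in (1) is invertible, so $|m_{S_{k+1}}-\pi_k|\lesssim n^{-0.05}\gamma^k$. With the choice of $C_0$, these bounds imply (K0), and the induction continues forever.

The price estimates of Lemma 4 now give the stated bound on $|p_t-\pi_k|$. They also place $p_t$ within $O(n^{-0.01}\gamma^k)$ of the segment from $\pi_{k-1}$ to $\pi_k$ throughout $(S_k,S_{k+1}]$. Hence $p_{i,t}-p_i^*\asymp\gamma^k$ on that interval.

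Put $\ell_k=\log S_k/\log n$. By Lemmas 3 and 4,
$$\ell_{k+1}=\big(1+O((\log S_k)^{-1/2})\big)\times\begin{cases}\ell_k+\frac12\big(\ell_{k-1}\vee\frac23\ell_k\big)&\text{for Algorithm 1 and }k\ge2,\\[2pt] \frac43\ell_k&\text{otherwise.}\end{cases}$$
Since $\tau_k\le\frac32\tau_{k-1}$, the sequence $\tau_k$ solves this recursion without the error factors. The recursion is monotone and homogeneous, and $\sum_k(\log S_k)^{-1/2}\lesssim(\log n)^{-1/2}$. This proves the estimate of $\log S_k$.

Finally, on $(S_k,S_{k+1}]$ we have $\log t/\log n\asymp\phi^k$, so $\gamma^k\asymp(\log t/\log n)^{-\kappa}$. Summing squares gives the regret. ∎

### 5.2. Proof of Corollary 1

Fix $\mu$ slightly above $p_2^*$ and a large $n$. By Lemmas 3 and 6, some history of prices and shocks of length $S_1$ satisfies the conclusions of Lemma 3, and $\mathcal M_{i,S_1}<S_1$, with strict inequalities. Under Algorithm 1 these conditions are open, and the quantities in them do not involve the adoption times.

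Every interior price is the unique maximizer for some demand line, so TS prices have full support on $I_i$. The shocks also have full support. Under simultaneous adoption, the conditions therefore hold with positive probability. Given such a history, $\mathcal G_{S_1}$ has probability at least $1/2$ by Lemma 6, and the induction above applies. ∎

## 6. Concluding Remarks

Vanishing independent exploration removes the interior of the collusive continuum in a duopoly. Under staggered adoption it selects the Nash equilibrium, but so slowly that a simulation will typically show a plateau that looks like a limit. Convergence to equilibrium is therefore weak evidence that a pricing algorithm is competitive over a given horizon.

Several cases remain open. Theorem 1 does not cover the boundary of $\mathcal C$ or limits below the best responses. Theorem 2 does not cover $\mu\le p_2^*$. For $\mu<p_2^*$ the adopter raises his price, and the interaction in (3) changes sign. Under simultaneous adoption, we have shown only that the slow path has positive probability.

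## Organization of Appendices

Appendices A and B prove the lemmas specific to Theorems 1 and 2. Appendix C proves the estimates used in both and does not depend on the other two.

## Appendix A. Auxiliary Lemmas in the Proof of Theorem 1

### A.1. Size of the discounts

**Lemma 1.** *On the paths considered in Subsection 4.1, $V_i\asymp\sqrt t$ and $|y_t|=O(t^{-1/4})$.*

**Proof.** We first show that $|y_t|=O(\psi_{1,t})$. Suppose instead that $|y|/\psi_1\to\infty$ along times $t_k^0$, and write $\psi=\psi_{1,t_k^0}$. Then
$$\varepsilon_k=\psi/|y_{t^0_k}|+\sup_{t\ge t_k^0/2}|y_t|\to0 .$$
Choose $K_k\to\infty$ with $K_k\varepsilon_k\to0$, and let $H_t=\log(tV_{1,t})$.

Start at $t=t_k^0$. If some $t'$ satisfies
$$|H_{t'}-H_t|\le K_k\big(|y_t|+\psi/|y_t|\big)\quad\text{and}\quad|y_{t'}|>2|y_t|,$$
move to $t'$ and repeat. Summing geometric series bounds the total change in $H$ by $2K_k\varepsilon_k\to0$. The procedure stops at a time $t_k$, with $r_k=|y_{t_k}|$ and $\psi/r_k\to0$.

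On the window $|H_t-H_{t_k}|\le K_k(r_k+\psi/r_k)$, we have $|y_t|\le2r_k$, and $t,V_1$ vary by factors $1+o(1)$. By (13), $N$ steps inside this window change $H$ by at most
$$C\Big(\frac Nt+\frac{Nr_k^2+\log^2t}{V_1}\Big)\lesssim\frac{Nr_k}{V_1}\Big(\frac{\psi}{r_k}+r_k\Big)+o(r_k).$$
The window thus extends at least $cK_kV_1/r_k$ steps in each direction. Rescaling gives a solution on $\mathbb R$ of
$$\dot v_i=\alpha_iv_i(\chi_iv_i-v_j),\qquad|v|\le2,\qquad|v(0)|=1 .$$

No such solution exists. Each coordinate keeps its sign, and $-v(-s)$ is also a solution. After relabeling and reversing time, we may assume that $v_1>0\ge v_2$ or that both coordinates are negative. In the first case $\dot v_1\ge\alpha_1\chi_1v_1^2$, so $v_1$ blows up. In the second case, choose $\omega\in(\chi_1,1/\chi_2)$. Then
$$\frac{d}{ds}\Big(\frac{\log|v_1|}{\alpha_1}+\frac{\omega\log|v_2|}{\alpha_2}\Big)=(\omega-\chi_1)|v_1|+(1-\omega\chi_2)|v_2| .$$
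The function in parentheses increases, so $|v|$ stays away from zero for $s\ge0$. The function then grows at least linearly, contradicting $|v|\le2$.

It follows that $q_1\lesssim\psi_1^2\lesssim t^{-1/2}+o(V_1/t)$. By (13), $V_{1,t}\le C\sqrt t+\frac14\sum_{s<t}V_{1,s}/s$, and induction gives $V_{1,t}=O(\sqrt t)$. Hence $\psi_1\asymp t^{-1/4}$. ∎

### A.2. Repulsion from the saddles

**Lemma 2.** *The paths in Subsection 4.1 on which $v_t\to v^*$ or $v_t\to-v^*$ form a null set.*

**Proof.** On such a path $W_1q_i$ has a positive limit, and $V_{i,t}\sim\sum_{s<t}q_{i,s}$ by (13). Hence $V_i/\sqrt t$ converges under either algorithm. Put
$$z_t=t^{-1/4}Z_t,\qquad\vartheta_t=\big(m,\bar d,V_1/\sqrt t,V_2/\sqrt t\big).$$

Consider regular states with $(z_t,\vartheta_t)$ near a possible limit. There $\beta_i=\bar d_i/m_i+O(t^{-1/4})$, so (3) and Lemma 5 give
$$\mathbb E_t\Delta z=t^{-3/4}F(z_t,\vartheta_t)+O(t^{-0.9}),\qquad F_i=R_i(k_i^2z_i^2+\hat\nu_i)-c_im_ik_1k_2z_1z_2 .$$
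Here $k_i=m_i\sqrt t/(2\bar d_iV_i)$. The term $\hat\nu_i$ equals $\sigma_i^2m_i^4\sqrt t/(4\bar d_i^2V_i)$ for Algorithm 1 and $\mathrm{Var}\,\zeta_i$ for Algorithm 2. Thus $F$ is smooth.

The shock $\epsilon_{i,t+1}$ does not enter $\Delta Z_j$, and by (15) it enters $\Delta Z_i$ with coefficient $-m_ix_i+O(t^{-1/2})$. Together with Lemma 5, this gives
$$\mathrm{Cov}_t(\Delta z)\succeq(c/t)I,\qquad\mathbb E_t|\Delta z|^4\lesssim t^{-2},\qquad\mathbb E_t|\Delta\vartheta|^4\lesssim t^{-4}. \tag{5}$$

The map $F$ is a positive diagonal rescaling of $f$ in (4). The limit $(z^0,\vartheta^0)$ is therefore a zero of $F$ at which $J=\partial_zF$ has negative determinant. By a countable covering, it suffices to find a neighborhood of each such point in which the process almost surely does not stay forever while remaining regular.

Let $z^*(\vartheta)$ be the zero of $F$ given by the implicit function theorem, extended to a Lipschitz map, and put $D_t=z_t-z^*(\vartheta_t)$. Let $e_+$ and $e_-$ be left eigenvectors of $J$ for its positive and negative eigenvalues. Define
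$$Q(D)=(e_+D)^2-\varepsilon(e_-D)^2 .$$
By (5), $\mathbb E_tQ(\Delta D)\ge c/t$ for a small fixed $\varepsilon>0$. Also $\nabla Q(D)\cdot JD\ge c|D|^2$. In a small enough neighborhood and for large $t$,
$$\mathbb E_t\Delta Q(D_t)\ge ct^{-3/4}|D_t|^2-Ct^{-0.9}|D_t|+\frac ct\ge\frac ct-Ct^{-1.05}\ge\frac c{2t}.$$

Start in the neighborhood at any large time, and let $\tau$ be the first time of leaving it or losing regularity. The stopped process has $\mathbb E\,Q$ bounded, since the fourth moments in (5) are summable and control the last step. Therefore $\sum_t\mathbb P(\tau>t)/t<\infty$, so $\mathbb P(\tau=\infty)=0$. ∎

## Appendix B. Lemmas in the Proof of Theorem 2

### B.1. The first checkpoint

**Lemma 3.** *With probability tending to one, $S_1=n+\lceil n^{0.45}\rceil$ is a checkpoint for seller 2 with all inequalities strict, its gap is $\rho_1^0+O(n^{-0.05})$, and $W_{1,S_1}<S_1^{2/3}$.*

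**Proof.** *Before adoption.* Consider the process in which seller 2 charges $\mu$ forever, and put $p^\circ=\mathrm{BR}_1(\mu)$. Then $x_2=O(1/t)$ and $V_2=O(1)$. Since $V_{12}^2\le V_1V_2$, (1) and Lemma 6 give $w_1=\tilde O(V_1^{-1/2})$ eventually.

We claim that almost surely $V_1\gtrsim\sqrt t$ eventually. For Algorithm 2 this is (14). For Algorithm 1, let $\varphi_t$ be the posterior density at the demand line $a_1+c_1\mu-b_1p$, which is correct from period 3 on. By Bayes' rule, $\varphi_2/\varphi_t$ is a nonnegative martingale, so $\inf_t\varphi_t>0$ almost surely.

Take an ellipse of small fixed radius around this line, in the norm of the Gram matrix. Its area is of order $(tV_1)^{-1/2}$. Pairing opposite points shows that its posterior probability is at least $c\varphi_t(tV_1)^{-1/2}$. The Gram matrix increases with $t$, so we can fix the radius so that every line in the ellipse has its optimal price within $\delta_0$ of $p^\circ$.

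If $|m_1-p^\circ|>2\delta_0$, this gives $q_1\gtrsim\varphi_t(tV_1)^{-1/2}$. Otherwise Lemma 5(b) gives $q_1\gtrsim1/V_1$. By (13), $V_1\ge t^{0.3}$ eventually. Then $w_1\to0$ and $m_1\to p^\circ$, and (14) proves the claim.

Now (2) gives $p_{1,t}-p^\circ=\tilde O(t^{-1/4})$. So at time $n$, with probability tending to one,
$$V_1=\tilde\Theta(\sqrt n),\qquad|m_1-p^\circ|+|G_1|+|R_1|=\tilde O(n^{-1/4}).$$

*From $n$ to $S_1$.* Work on $\mathcal G_n$. The average prices move by $O(n^{-0.55})$. As long as $Z_1$ has moved by at most $n^{1/4}$, we have $x_1=\tilde O(n^{-1/4})$, and (15) gives $\Delta Z_1=\tilde O(n^{-1/4})$. Its total movement is thus $\tilde O(n^{0.2})$. The estimates for seller 1 therefore persist, and $\sum x_1^2=o(1)$ over this window.

Since $|\Delta V_{12}|\le|x_1x_2|$, we get $|V_{12}|\lesssim\log n+\sqrt{V_2}$, so $w_2=\tilde O(V_2^{-1/2})$. By (14), $V_2,W_2\gtrsim n^{0.05}$ after $n^{0.1}$ periods. From then on, $p_2=\mathrm{BR}_2(p^\circ)+o(1)$, which lies a fixed distance below $\mu$. Hence at $S_1$ we have $V_2\asymp n^{0.45}$, and both $G_2$ and $R_2$ equal $\rho_1^0+\tilde O(n^{-0.225})$. These estimates imply all the assertions. ∎

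### B.2. From one price cut to the next

**Lemma 4.** *Let $S$ be a sufficiently large checkpoint for $A$ with gap $\rho$, and suppose $\mathcal G_S$ holds. There is a time $S'$ that meets all requirements of a checkpoint for $B$, except possibly (K0), such that*
$$S'=\lambda^{O(1)}S\sqrt{W_{B,S}\vee S^{2/3}},\qquad V_{A,S'}=\lambda^{O(1)}S,\qquad R_{B,S'}=\frac{c_B}{2b_A}\rho+O(S^{-0.05}).$$
*For $S<t\le S'$, we have $p_{B,t}=m_{B,S}+O(S^{-0.1})$, and $p_{A,t}$ is within $O(S^{-0.01})$ of $[\mathrm{BR}_A(m_{B,S}),m_{A,S}]$. If also $t\ge2S$, then $p_{A,t}=\mathrm{BR}_A(m_{B,S})+O(S^{-0.1})$.*

Here $\lambda^{O(1)}$ denotes a factor between $\lambda^{-C}$ and $\lambda^C$.

**Proof.** Note that $1/\rho=\tilde O(1)$, and that $\lambda$ exceeds every power of $\log S$ while $\lambda=S^{o(1)}$. Let $S'$ be the first time after $S$ at which one of the following fails:
$$\text{the state is regular},\qquad V_B\le S^{0.77},\qquad|G_B|<t^{-1/5},\qquad t<S^{1.39}. \tag{6}$$
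We will show that the failure is $G_B\ge t^{-1/5}$. All estimates below concern times $t\le S'$.

By (K1), (K2), and (14), $V_i\gtrsim t^{0.44}$ throughout, and $V_i,W_i\gtrsim\sqrt t$ for $t\ge2S$. Also $W_B\gtrsim S^{0.44}+\sqrt{t-S}$, so $\psi_B\lesssim t^{-0.22}$. Let $t_1$ be the first time with $G_A<\lambda^2\psi_B$, or $S'$ if there is none.

**Step 1: Seller $B$ is held in place until $t_1$.** Suppose that $t<t_1$ and $\lambda\psi_B<|G_B|\le2\lambda\psi_B$. In (3), every other term is $O(1/\lambda)$ times the interaction term. Thus
$$\mathrm{sign}(Z_B)\,\mathbb E_t\Delta Z_B\le-cy_A|y_B|\le-c\lambda^3\psi_B^2 .$$
Apply Lemma 8 to $\pm Z_B$ with $K=\lambda V_B\psi_B$ and $\delta=1$. Its drift condition holds because $y_B^2+\psi_B^2+K/t\lesssim\lambda^2\psi_B^2$. Since $K\ge S^{0.1}$, induction on $t$ gives $|G_B|\le2\lambda\psi_B$ on $[S,t_1]$.

Consequently $\Delta V_B\lesssim\lambda^2(1/W_B+V_B^2/t^2)$. The sums of the two terms in parentheses are $O(\sqrt t)$ and $O(S^{-0.23}V_{B,t})$. So
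$$V_{B,t}\le2V_{B,S}+C\lambda^2\sqrt t\qquad(t\le t_1). \tag{7}$$
In particular, the two conditions on $B$ in (6) hold through $t_1$.

**Step 2: Seller $A$ cuts her price.** Let $S_+=S+\lceil S^{0.99}\rceil$, and consider $t\le\min(t_1,S_+)$. Put $f=1-V_{A,S}/V_{A,t}$. Assume inductively that $G_A\ge G_{A,S}/8$ before time $t$. By (K1), Lemma 5, and Step 1, at those times
$$|x_A|\asymp y_A\gtrsim S^{-1/5},\qquad|x_B|\le S^{-0.01}|x_A| .$$
Hence $V_{12}$ has changed by at most $S^{-0.01}(V_{A,t}-V_{A,S})$. By (1) and (G2),
$$w_{A,t}=(1-f)w_{A,S}+O(S^{-0.01}f)+\tilde O(S^{-0.22}).$$

The average prices satisfy $|m_t-m_S|\lesssim\min\{S^{-0.01},\,S^{-0.8}(V_{A,t}-V_{A,S})\}$. Using the first bound when $f\ge1/2$ and the second otherwise gives $|m_t-m_S|\lesssim S^{-0.01}f$. Therefore (1) yields
$$G_{A,t}=f\rho+(1-f)G_{A,S}+O(S^{-0.01}f)+\tilde O(S^{-0.22}). \tag{8}$$
Since $S^{-1/5}\le G_{A,S}\le2\rho$, this closes the induction.

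We have $G_A>0$ and $w_A\ge-O(S^{-0.01})$, so $g_A$ is within $O(S^{-0.01})$ of $[\mathrm{BR}_A(m_{B,S}),m_{A,S}]$. The left endpoint is at least $p_A^*-o(1)$, because $R_{A,S},R_{B,S}\ge-o(1)$ and $\gamma<1$. As $G_B=o(1)$, the state stays regular. Also $G_A>\lambda^2\psi_B$, so $t_1>S_+$.

Since $\Delta V_A\gtrsim S^{-0.4}$, we reach $f\ge1/2$ within $O(S^{0.98})$ periods. After that, $G_A\gtrsim\rho$ by (8). Hence $V_{A,S_+}\gtrsim\rho^2S^{0.99}$.

**Step 3: The plateau.** For $t\ge S_+$, (1) and $V_{12}^2\le V_AV_B$ give $w_A=\tilde O(S^{-0.11})$. By (6), $x_B=O(t^{-1/5})$ before $S'$, so $m_B$ and $p_B$ stay within $O(S^{-1/5})$ of $m_{B,S}$. By (2), $g_A$ and $p_A$ equal $\mathrm{BR}_A(m_{B,S})+\tilde O(S^{-0.11})$. With Step 2, this proves the price estimates and shows that regularity holds through $S'$.

Averaging these prices and using (1), we obtain
$$R_{A,t}=\frac{\rho S+O(S^{0.99})}t+\tilde O(S^{-0.11}),\qquad R_{B,t}=\frac{c_B}{2b_A}(\rho-R_{A,t})+O(S^{-0.05}). \tag{9}$$
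The first formula also holds for $G_{A,t}$. Thus $R_B\gtrsim\rho$ for $t\ge2S$. With $T_0=\lceil S^{1.05}\rceil$, we also get $tG_A\asymp\rho S$ on $[S_+,T_0]$, and $\rho^2S\lesssim V_A\lesssim S$ on $[2S,T_0]$. In particular, $t_1>T_0$.

**Step 4: Both discounts are bounded below.** We prove by a joint induction that, on $[4S,S']$,
$$G_B\ge-2t^{-1/3},\qquad\rho^2S\lesssim tG_A\lesssim S,\qquad\rho^2S\lesssim V_A\lesssim S. \tag{10}$$
Step 3 gives the bounds on $A$ on $[2S,T_0]$. While they hold, $y_A\ge t^{-0.3}$ and $V_B/t\le S^{-0.2}y_A$.

*The bound on $B$.* Suppose that $t\ge2S$ and $G_B<-t^{-1/3}$. All main terms of (3) are then positive. They dominate the error, because $t^{-0.4}$ is much smaller than each of $|y_B|$, $y_A$, and $\rho W_B^{-1/2}$. So
$$\mathbb E_t\Delta Z_B\gtrsim\rho(y_B^2+\psi_B^2)+y_A|y_B|+y_AV_B/t .$$
If $G_B<-t^{-1/3}$ held throughout $[2S,4S]$, then by (17) $Z_B$ would increase by at least $c\rho V_{B,2S}-\tilde O(1)$. This exceeds $|Z_{B,2S}|$, a contradiction. Hence $G_B\ge-t^{-1/3}$ at some time in that interval. From then on, Lemma 8, applied to $-Z_B$ with $K=V_Bt^{-1/3}$ and $\delta=c\rho$, gives the first bound in (10).

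*The bounds on $A$.* For $t\ge T_0$, put $X=tG_A$ and $X^\circ=2\beta_AV_A/m_A\asymp V_A$. The last factor in (16) equals
$$1-X/X^\circ+tm_A\xi_A/V_A+O(t/V_A^2),\qquad\text{with }t/V_A^2\le t^{-0.4}.$$
Take expectations in (16), using Lemma 5 and the conditional independence of $\xi_A$ and $\eta_A$:
$$\mathbb E_t\Delta X=c_Ay_B\Big(1-\frac X{X^\circ}\Big)+\tilde O\Big(|w_A|y_A+t^{-0.4}+\frac{|w_A|\sqrt t}S\Big).$$

Up to time $S^{1.39}$, the three errors sum to $\tilde O(S^{0.89})$, $\tilde O(S^{0.84})$, and $\tilde O(S^{0.975})$. The negative part of $y_B$ contributes $\tilde O(S^{0.93})$, by the first bound in (10). The increments of $X$ and their conditional $L^2$ norms are $\tilde O(S^{0.05})$, so (G3) bounds the martingale part by $\tilde O(S^{0.75})$. Thus, for $T_0\le s<t$,
$$X_t-X_s=\sum_{s\le u<t}c_A(y_{B,u}\vee0)\Big(1-\frac{X_u}{X_u^\circ}\Big)+O(S^{0.98}).$$

Each summand is $\tilde O(1)$ and points from $X_u$ toward $X_u^\circ$. Consider the smallest interval containing $X_{T_0}$ and all the $X^\circ_u$, and let $s$ be the last visit of $X$ to it. The display shows that $X_t$ is within $O(S^{0.98})$ of this interval. Also, $V_{A,t}-V_{A,T_0}=\tilde O(S^2/T_0+\sqrt t)\le S^{0.96}$. These estimates recover (10) with constants determined at time $T_0$, which closes the induction.

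**Step 5: Seller $B$ is released.** Put
$$\omega(t)=W_{B,S}\vee\sqrt t,\qquad T=S\sqrt{W_{B,S}\vee S^{2/3}}.$$
Then $T^2=S^2\omega(T)$, $S^{4/3}\le T\le S^{1.38}$, and $\sqrt T\le\omega(T)\le T^{0.56}$.

On $[4S,t_1]$ we have $W_B=\lambda^{O(1)}\omega(t)$ by (7), and $G_A=\tilde\Theta(S/t)$ by (10). The term $\lambda^2V_B/t$ is negligible next to $G_A$, and $t/\sqrt{\omega(t)}$ grows at least like $t^{3/4}$. Hence $t_1=\lambda^{O(1)}T$ and $t_1<S'$. By (7), $V_{B,t_1}\le\lambda^CS^{0.76}\le T^{0.575}$.

After $t_1$, both $V_B/t$ and $t^{-0.4}$ are at most $y_A$. So (3) gives
$$\mathbb E_t\Delta Z_B\ge c\rho q_B-Cy_A(\sqrt{q_B}+y_A)\ge\tfrac c2\rho q_B-\tilde O(y_A^2).$$
Let $\Sigma_t=\sum_{t_1\le u<t}q_{B,u}$. Since $y_B^2+\psi_B^2\lesssim q_B+y_A^2$, (17) yields
$$\rho\,\Sigma_t\lesssim|Z_{B,t}|+|Z_{B,t_1}|+\tilde O(S^2/t_1).$$
By (6) and $|\Delta Z_B|=\tilde O(1)$, both $Z$-terms are at most $2t_1^{-1/5}V_{B,t}$. By (13), $V_{B,t}\le V_{B,t_1}+C\Sigma_t+\tilde O(1)$. Absorbing the resulting multiple of $\Sigma_t$ on the left gives
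$$\Sigma_t\le\lambda^C\big(T^{0.375}+T/\omega(T)\big)\le2\lambda^CT/\omega(T). \tag{11}$$

It follows that $V_{B,t}\le V_{B,t_1}+\lambda^C\sqrt T$, and so $W_{B,t}\le\lambda^C\omega(t)$. On the other hand, $\Sigma_t\gtrsim(t-t_1)/W_{B,t}$. Since $t/\omega(t)$ grows at least like $\sqrt t$, (11) forces $t\le\lambda^CT$.

Therefore $S'=\lambda^{O(1)}T<S^{1.39}$ and $V_{B,S'}<S^{0.77}$. By Step 3 and (10), the only possible failure in (6) is $G_{B,S'}\ge S'^{-1/5}$.

It remains to check the new checkpoint. The size of the last step gives $G_{B,S'}\le2S'^{-1/5}$, and (9) gives the stated value of $R_{B,S'}$. Together with $V_{B,S'},W_{B,S'}\gtrsim\sqrt{S'}$ and $V_{B,S'}<S'^{0.58}$, this is (K1) for $B$. By (9) and (10),
$$V_{A,S'}=\tilde\Theta(S),\qquad G_{A,S'}=\tilde O(V_{A,S'}/S'),\qquad R_{A,S'}=\tilde O(S^{-0.11}).$$
These give (K2) with $A$ in place of $B$. ∎

## Appendix C. Further Auxiliary Lemmas

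### C.1. Price variation generated by the algorithms

**Lemma 5.** *(a) Suppose seller $i$'s own quantities satisfy Definition 1. Then*
$$|\mathbb E_t\xi_i|\lesssim1/V_i,\qquad\mathbb E_t\xi_i^2\asymp1/W_i,\qquad\mathbb E_t\xi_i^8\lesssim W_i^{-4},\qquad q_i\asymp y_i^2+1/W_i .$$
*More precisely, $\mathbb E_t\xi_i^2$ equals $\sigma_i^2\bar d_i^2/(4\beta_i^4V_i)+O(V_i^{-3/2}+1/t)$ for Algorithm 1, and $\mathrm{Var}(\zeta_i)/W_i$ for Algorithm 2. Under (G1) below, $|\xi_i|\lesssim W_i^{-1/2}\log t$.*

*(b) Whatever the value of $\beta_i$, we have $q_i\gtrsim1/W_i$ if $m_i\in\mathcal K_i$ and $|\bar\epsilon_i|\le1$. For Algorithm 2 no condition is needed.*

**Proof.** (a) For Algorithm 2 the clipping is inactive, and the claims are immediate. For Algorithm 1, the price equals $m_i/2+\tilde d/(2\tilde\beta)$ on a fixed neighborhood of $(\bar d_i,\beta_i)$ and is bounded elsewhere. So for every draw,
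$$\xi_i=\frac{\tilde d-\bar d_i}{2\beta_i}-\frac{\bar d_i(\tilde\beta-\beta_i)}{2\beta_i^2}+O\big((\tilde d-\bar d_i)^2+(\tilde\beta-\beta_i)^2\big).$$
Now use Gaussian moments and $V_i\lesssim t$.

(b) For Algorithm 2, the dithers $\pm\zeta$ give prices at least $c|\zeta|W_i^{-1/2}$ apart, which suffices. For Algorithm 1, if $|x_i|\le\delta$ with $\delta$ small, then the price is interior, and its first-order condition gives $|\tilde\beta-\tilde d/m_i|\lesssim|\tilde d|\delta$. Conditioning on $\tilde d$ shows that this has probability $O(\delta\sqrt{V_i})$. Take $\delta=c/\sqrt{V_i}$ with $c$ small. ∎

### C.2. Concentration and growth of information

Let $\mathcal G_N$ be the event that the following hold for both sellers and all $N\le s\le t$.

- **(G1)** The standardized Gaussian variables drawn in period $t+1$ are at most $\log t$ in absolute value.
- **(G2)** $t\bar\epsilon_{i,t}^2+M_{i,t}^2/V_{i,t}\le\log^2t$.
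- **(G3)** Let $X_t$ be $V_{i,t}$, $Z_{i,t}$, or $tG_{i,t}$. If $\Lambda\in[1,t^2]$ bounds $\sum_{s\le u<t}[(\Delta X_u)^2+\mathbb E_u(\Delta X_u)^2]$, then
$$\Big|X_t-X_s-\sum_{s\le u<t}\mathbb E_u\Delta X_u\Big|\le\sqrt\Lambda\,\log t. \tag{12}$$

Also put $\mathcal M_{i,t}=(tV_{i,t})^{-1/2}\exp\{(t\bar\epsilon_{i,t}^2+M_{i,t}^2/V_{i,t})/(2\sigma_i^2)\}$.

**Lemma 6.** *As $N\to\infty$, uniformly in the adoption times, the event $\{\mathcal M_{1,N}\vee\mathcal M_{2,N}<N\}$ has probability $1-o(1)$. Given any history in this event, $\mathcal G_N$ has probability $1-o(1)$. In particular, almost surely some $\mathcal G_N$ holds. On $\mathcal G_N$,*
$$\Big|V_{i,t}-V_{i,s}-\sum_{s\le u<t}\frac u{u+1}q_{i,u}\Big|\lesssim\log^2t+\Big(\sum_{s\le u<t}q_{i,u}\Big)^{1/2}\log t. \tag{13}$$
*If Lemma 5(b) applies on $[s,t)$, then*
$$V_{i,t}+\log^2t\gtrsim(t-s)/W_{i,t}. \tag{14}$$

**Proof.** Gaussian tails give (G1). For (G2) we use the method of mixtures (see Abbasi-Yadkori et al. 2011). Integrate the exponential martingales
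$$\exp\Big\{\sigma_i^{-2}\sum_{s\le t}\big[(k_0+k_1p_{i,s})\epsilon_{i,s}-\tfrac12(k_0+k_1p_{i,s})^2\big]\Big\}$$
over $(k_0,k_1)\in\mathbb R^2$. The result is $2\pi\sigma_i^2\mathcal M_{i,t}$, which is therefore a martingale given the first two periods. Markov's inequality gives the first assertion. If $\mathcal M_{i,N}<N$, the maximal inequality gives $\sup_{t\ge N}\mathcal M_{i,t}\le N^2$ with probability at least $1-1/N$. This implies (G2) for large $N$.

For (G3) we use Theorem 2.1 of Bercu and Touati (2008): a locally square-integrable martingale $Y$ with $Y_0=0$ satisfies
$$\mathbb P\big(|Y_k|\ge a,\ [Y]_k+\langle Y\rangle_k\le b\big)\le2e^{-a^2/(2b)}\qquad(a,b>0).$$
For the martingale in (12), $[Y]+\langle Y\rangle\le3\Lambda$. A union bound over $s$ and dyadic values of $\Lambda$ bounds the failure probability at time $t$ by $Ct(\log t)e^{-\log^2t/12}$, which is summable.

Finally, $\Delta V_i=\frac t{t+1}x_i^2$ is bounded. We may therefore take $\Lambda=C(1+V_{i,t}-V_{i,s}+\sum q_{i,u})$ in (12), and rearranging gives (13). Lemma 5(b) and the monotonicity of $W_i$ then give (14). ∎

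### C.3. Motion relative to the optimality manifold

**Lemma 7.** *Put $\theta=t/(t+1)$, $\eta_i=c_ix_j+\epsilon_{i,t+1}-\bar\epsilon_{i,t}$, and $\iota_i=\eta_i-b_ix_i$. Then, the second identity requiring $\beta_i>0$,*
$$\Delta Z_i=\theta\big(R_ix_i^2-m_ix_i\eta_i\big)-\frac{2\theta x_i^2\iota_i}{t+1}+\frac{V_i}{t+1}\big((b_i+\beta_i)x_i-\eta_i\big), \tag{15}$$
$$\Delta(tG_i)=2\beta_i\xi_i-(\eta_i-w_ix_i)\Big(1+\frac{t\,m_{i,t+1}x_i}{V_{i,t+1}}\Big). \tag{16}$$
*In a regular state, (3) holds. Under (G1), a regular state also has $(\Delta Z_i)^2+\mathbb E_t(\Delta Z_i)^2=\tilde O(y_i^2+\psi_i^2)$. If the states on $[s,t)$ are regular and $\mathcal G_s$ holds, then for every $\delta\in(0,1]$,*
$$\Big|Z_{i,t}-Z_{i,s}-\sum_{s\le u<t}\mathbb E_u\Delta Z_{i,u}\Big|\le\delta\sum_{s\le u<t}(y_{i,u}^2+\psi_{i,u}^2)+\tilde O(1/\delta). \tag{17}$$

**Proof.** Drop the index $i$, and note that $\iota=d_{t+1}-\bar d_t$. The running statistics satisfy
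$$\Delta m=\frac x{t+1},\qquad\Delta\bar d=\frac\iota{t+1},\qquad\Delta V=\theta x^2,\qquad\Delta(\beta V)=-\theta x\iota .$$
Expanding $Z=m(\beta V)-V\bar d$ gives (15).

The same formulas give $\Delta\beta=-\theta x(\eta-wx)/V_{t+1}$. Since $tG=\beta\sum_{s\le t}p_s-\sum_{s\le t}d_s$,
$$\Delta(tG)=\beta p_{t+1}-d_{t+1}+(t+1)m_{t+1}\Delta\beta .$$
Substituting $\beta p_{t+1}-d_{t+1}=2\beta\xi-(\eta-wx)$ gives (16).

In a regular state, $\mathbb E_tx_i=-y_i+O(t^{-0.4})$ and $\mathbb E_t\eta_i=-c_iy_j+O(t^{-0.4})$. The variables $x_i$ and $\eta_i$ are conditionally independent. Taking expectations in (15), and using $\psi_i\ge t^{-1/3}$, gives (3). Every term of (15) contains $x_i$ or $V_i/t$, which gives the bound on squares. Finally, (17) follows from (12) and $2\sqrt{ab}\le\delta a+b/\delta$. ∎

### C.4. A moving barrier

**Lemma 8.** *Let $X=Z_i$ or $X=-Z_i$, and let $\delta\in(0,1]$. Suppose that $\mathcal G_s$ holds and that the states on $[s,t)$ are regular. Let $K$ be a sequence with $0\le K_u\le u$, $K_{u+1}\ge(1-1/u)K_u$, and $X_s\le K_s$. If*
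$$\mathbb E_u\Delta X_u\le-\delta(y_{i,u}^2+\psi_{i,u}^2)-K_u/u\qquad\text{whenever }s\le u<t\text{ and }X_u>K_u,$$
*then $X_t\le K_t+\tilde O(1/\delta)$.*

**Proof.** Let $u_0\le t$ be the last time with $X_{u_0}\le K_{u_0}$, and assume $u_0<t$. The next step increases $X-K$ by at most $\tilde O(1)$. The drift condition holds on $[u_0+1,t)$. Its first term cancels the sum on the right of (17), and its second covers any decrease of $K$. The remaining increase of $X-K$ is therefore at most $\tilde O(1/\delta)$. ∎
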